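\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hist}{\mathrm{Hist}}
\newcommand{\Orb}{\mathcal{O}}

\title{Federated Heavy Hitters Discovery with a Single Secure Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discovering heavy hitters by sampling and thresholding requires someone who is trusted to discard the rare words. We show that a secure sum can do the discarding itself. Each of $m$ users submits a random rank-one matrix, together with that matrix multiplied by their word. The sum reveals the words held by at least $\theta$ users and their counts, and, up to a small statistical error, nothing else. The protocol has one round and needs no setup or assumption beyond an ideal secure sum. A set of $t$ colluding or absent users lowers the threshold to $\theta-t$, which is unavoidable.

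We also determine the cost of this task. For long words, public coins and $t\le\theta-2$, the optimal length of the sum per bit of the word lies between $(m-\theta+1)\lfloor\frac{m-t}{\theta-1-t}\rfloor$ and $(m-\theta+1)\lceil\frac{m-t}{\theta-1-t}\rceil$. The lower bound covers one-round protocols without secret correlated randomness in which late users cannot get a rare word released.

Adding sampling gives $(\varepsilon,\delta)$-differential privacy, for $\varepsilon\le1$, against the server and $t$ users. The resulting protocol discovers words with $O((t+\log(1/\delta))/\varepsilon)$ holders, whatever their length $L$, using $O(m^2(L+\log(m/\delta)))$ bits per user.
\end{abstract}

\section{Introduction}

A keyboard provider would like to learn the new words that many people type, without seeing the words that only a few people type. The TrieHH algorithm of Zhu, Kairouz, McMahan, Sun and Li~\cite{zhu} does this by growing a trie. In each round, sampled users vote on one-character extensions of known prefixes, and extensions with fewer than $\theta$ votes are dropped. Sampling and thresholding alone make the trie differentially private.

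This guarantee protects users from readers of the trie. It does not protect them from the server. Even when votes are added by a secure sum~\cite{secagg}, the server sees the small counts before it drops them. Zhu et al.\ therefore asked for an efficient secure computation that also applies the threshold. They asked as well whether interaction is needed.

We answer both questions for the thresholded histogram, which lists the frequent words together with their counts. One secure sum computes it in polynomial time and hides everything else. The price of using a single round is a sum whose length is quadratic in the number of users, for a fixed threshold.

\paragraph{Contributions}
Let $m$ users hold words of $L$ bits, and put $d=m-\theta+1$.

First, we give a protocol in which each user sends two $d\times(d+1)$ matrices over a finite field (Theorem~\ref{thm:pencil}). The frequent words are the generalized eigenvalues of the two sums. The protocol uses no hashing, public randomness, keys or second server. Its secrecy is statistical and holds for every number of colluders at once, each colluder lowering the threshold by one.

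Second, we let each user replace their word by a filler with a fixed probability. The entire view of the server and $t$ colluders is then differentially private (Corollary~\ref{cor:dp}). A word is discovered once it has $O((t+\log(1/\delta))/\varepsilon)$ holders (Proposition~\ref{prop:utility}). When $t=O(\log(1/\delta))$ and $\delta\le\varepsilon^2$, this is the order required by a trusted curator who outputs only words that are present~\cite{partition}.

Third, we determine the communication cost. With public coins, a second protocol tolerates $t\le\theta-2$ colluders using $d\lceil\frac{m-t}{\theta-1-t}\rceil L$ bits, plus a term logarithmic in $L$ (Theorem~\ref{thm:long}). We prove an asymptotic lower bound given by the same expression with a floor (Theorem~\ref{thm:lower}). For $t=\theta-2$, the optimal cost is exactly $d(d+1)$ bits per bit of a long word. The lower bound assumes that users share no secret randomness, and that users who choose a rare word late cannot get it released. Without the latter condition, it holds with $L$ capped at half the number of bits of statistical security.

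These results have three limits. Our protocols reveal the counts of frequent words, which TrieHH does not output; our privacy analysis includes those counts. The number of tolerated colluders is smaller than the threshold. Finally, the lower bound concerns secure thresholding, and does not apply to every differentially private protocol.

\paragraph{Related work}
Kissner and Song~\cite{ks} compute over-threshold elements interactively, using homomorphic encryption. They represent the surviving elements as roots of a polynomial whose multiplicities have been reduced by a fixed amount, and our decoder recovers a polynomial of this form. Poplar~\cite{poplar} uses two non-colluding servers. STAR~\cite{star} uses a separate randomness server to protect guessable words, and reveals which rare reports are equal. Gasc\'on et al.~\cite{gascon} study heavy hitters under secure summation without requiring the sum to hide rare words.

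Our protocols are \emph{additive randomized encodings} in the sense of Halevi, Ishai, Kushilevitz and Rabin~\cite{hikr}. We borrow their idea of hiding a large count in the rank of a sum of random low-rank matrices. The closest general result is that of Bitansky, Erabelli, Garg and Ishai~\cite{begi}, who construct statistical encodings of all finite functions, efficiently for functions of low depth. Their result already implies feasibility at polynomial cost when no user colludes. We add resistance to collusion and the optimal size, through a direct construction. Our notion of collusion follows non-interactive secure computation~\cite{nimpc}. Our lower bound, like that of Ball et al.~\cite{ball} for decomposable encodings of element distinctness, uses the information left after one participant is removed.

The privacy of sampling followed by thresholding is known~\cite{lqs,zhu,cb}. In the shuffle model, Balcer and Cheu~\cite{bc} obtain error independent of $L$ and tolerate a constant fraction of colluders, but each user sends about $2^L$ messages. Ghazi et al.~\cite{ggkpv} use short messages, with error that grows with $L$. Beimel et al.~\cite{bhns} show that two rounds of shuffling suffice for any computation with an honest majority.

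The algebra behind our first protocol is classical. A linear system with $\kappa$ inputs cannot control an eigenspace of dimension greater than $\kappa$~\cite{hautus}, and Kronecker's normal form retains only the uncontrollable eigenvalues. We use this loss of information for secrecy.

\section{Preliminaries}

\paragraph{Model and notation}
User $j\in[m]$ holds a word $x_j\in\{0,1\}^L$. For $U\subseteq[m]$, let $\Hist_\tau(x_U)$ list the words held by at least $\tau$ users of $U$, with their counts. Throughout, $2\le\theta\le m$, $0\le t\le\theta-2$ and $d=m-\theta+1$. Logarithms are binary.

A protocol specifies a finite abelian group $\mathbb G$, and its \emph{size} is $\log|\mathbb G|$. User $j$ computes a message $Y_j\in\mathbb G$ from $x_j$, independent private coins, and public coins $\rho$ that are independent of the words. Different users may use different encoders. Write $S_U=\sum_{j\in U}Y_j$. The server receives $\rho$ and $S_{[m]}$ from an ideal secure sum, and releases a list of words and counts.

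If the users outside $U$ drop out or collude with the server, its view is a post-processing of $(\rho,S_U)$. It can then encode any word on their behalf and run the decoder. Each such user therefore necessarily lowers the threshold by one.

\begin{definition}\label{def}
A \emph{threshold protocol for $t$ colluders with error $\sigma$} satisfies the following conditions.
\begin{enumerate}
\item \emph{Correctness.} On every input, the server releases $\Hist_\theta(x_{[m]})$ with probability at least $1-\sigma$.
\item \emph{Secrecy.} Suppose $|U|=m-t'$ with $t'\le t$, and $\Hist_{\theta-t'}(x_U)=\Hist_{\theta-t'}(x'_U)$. Then the laws of $(\rho,S_U)$ on $x_U$ and $x'_U$ are within total variation distance $\sigma$.
\item \emph{Soundness.} Fix any $U$ and $x_U$. Suppose the remaining users choose a common word $x$ after seeing $(\rho,S_U)$, and encode it with fresh coins. The probability that $x$ has fewer than $\theta$ holders and is released is at most $\sigma$.
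\end{enumerate}
\end{definition}

Soundness is automatic if the protocol never releases a rare word. By a union bound over $x$, it also follows from correctness error $\sigma2^{-L}$.

\paragraph{Differential privacy}
A protocol is $(\varepsilon,\delta)$-differentially private against the server and $t$ users if
\[
\Pr_{x_U}[(\rho,S_U)\in\mathcal E]\le e^\varepsilon\Pr_{x'_U}[(\rho,S_U)\in\mathcal E]+\delta
\]
for every $U$ with $|U|\ge m-t$, every event $\mathcal E$, and all $x_U,x'_U$ that differ in one user's word.

\paragraph{Paper organization}
Section~\ref{sec:single} treats each word as one field element and gives the privacy and utility guarantees. Section~\ref{sec:multiple} splits long words into several field elements to reduce the size. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the supplementary material.

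\section{Single Field Element per Word}\label{sec:single}

Consider four users and $\theta=3$, with words encoded in a large finite field. User $j$ picks a random $2\times3$ matrix $A_j$ of rank one and sends $(A_j,x_jA_j)$. From the two sums, the server can evaluate
\[
M(z)=\sum_j(z-x_j)A_j
\]
at any point $z$. The holders of $z$ disappear from this sum. If three users hold ``tea'', then $M(\text{tea})$ has rank one, and the server detects the word by this drop in rank. If no word has three holders, every $M(z)$ has at least two terms, and with high probability the rank never drops.

The main issue is whether the matrices reveal rare words in some other way. We show that they do not: after a change of row and column bases, all typical sums with the same frequent words and counts are identical. Algorithm~\ref{alg:pencil} gives the general protocol. We call a matrix $XA-B$, with $X$ an indeterminate, a \emph{pencil}.

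\begin{algorithm}[htb]
\caption{Thresholding with a random pencil}\label{alg:pencil}
\begin{algorithmic}
\STATE \textbf{Input:} A value $z_j\in\F=\F_q$ for each user $j$, and a threshold $\theta$.
\STATE \textbf{User $j$:} Draw uniform $r_j\in\F^d$ and $v_j\in\F^{d+1}$. Send $(r_jv_j^\top,\ z_jr_jv_j^\top)$.
\STATE \textbf{Server:} Receive the sum $(A,B)$ and form $M(X)=XA-B$.
\STATE Compute the greatest common divisor of the $d\times d$ minors of $M$. If it is zero, stop.
\STATE For each of its roots $z\in\F$, of multiplicity $e$, release $z$ with count $\theta-1+e$.
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy guarantees}
We identify words with elements of $\F$ and take $z_j=x_j$.

\begin{theorem}\label{thm:pencil}
Let $q\ge\max\{2^L,12d^2/\sigma\}$ be a power of two. Algorithm~\ref{alg:pencil} is a threshold protocol for $\theta-2$ colluders with error $\sigma$. It uses no public coins, has size $2d(d+1)\log q$, and runs in time polynomial in $m$ and $\log q$.
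\end{theorem}

\begin{proof}[Proof sketch]
If $d+\kappa$ users contribute, a word with $c>\kappa$ holders forces the rank to drop by $c-\kappa$. We show that the minors have no further common factor with high probability. Kronecker's theorem then places the pencil in one orbit under changes of bases, determined by these words and counts. The messages have a distribution invariant under changes of bases, so the pencil is uniform on that orbit.
\end{proof}

For differential privacy, the sample must be hidden from the server as well. We give each user a distinct filler outside the set of real words. Each user independently submits their own word with probability $p$, and their filler otherwise. Fillers have count one and are hidden like any other rare word.

\begin{corollary}\label{cor:dp}
Let $0<\varepsilon\le1$, $0<\delta<1$, $p=(1-e^{-\varepsilon})/6$ and $\theta=t+\lceil\log(2/\delta)\rceil\le m$. With this sampling step and $\sigma=\delta/8$, Algorithm~\ref{alg:pencil} is $(\varepsilon,\delta)$-differentially private against the server and $t$ users. Its size is $O(m^2(L+\log(m/\delta)))$.
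\end{corollary}

\paragraph{Utility guarantees}
A word passes one threshold test, so its length does not affect the following bound.

\begin{proposition}\label{prop:utility}
Suppose all $m$ users follow the protocol of Corollary~\ref{cor:dp}. A word with $c\ge24\theta/\varepsilon$ holders is released with probability at least $1-e^{-\varepsilon c/96}-\delta$. With probability at least $1-\delta$, every released word has at least $\theta$ holders.
\end{proposition}

\paragraph{Remarks}
Honest users receive nothing before they send. Given the ideal sum, privacy therefore holds even if the server and the colluders deviate from the protocol. An honest user excluded from the sum counts toward $t$. The sum can also be implemented by one round of shuffling, with polynomial overhead~\cite{ikos}.

With $q=2^{128}$, a message is about 270 kilobytes for $(m,\theta)=(100,10)$ and about 31 megabytes for $(m,\theta)=(1000,15)$. In both cases $\sigma<2^{-100}$. The protocol is thus suited to moderate batches.

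\section{Multiple Field Elements per Word}\label{sec:multiple}

Algorithm~\ref{alg:pencil} resists $\theta-2$ colluders even when we expect fewer, and it needs a field as large as the set of words. We now apply it only to short fingerprints. The words travel in a second matrix, under masks that cancel at frequent fingerprints.

View a word as a vector in $\F^n$, where $n=\lceil L/\log q\rceil$, and put $s=\lceil d/(\theta-1-t)\rceil$.

\begin{algorithm}[htb]
\caption{Thresholding long words}\label{alg:long}
\begin{algorithmic}
\STATE \textbf{Input:} Words $x_j\in\F^n$, parameters $\theta,t$, and a uniform public $\rho\in\F$.
\STATE \textbf{User $j$:} Compute the fingerprint $z_j=\sum_{i=1}^n x_{j,i}\rho^{i-1}$ and run Algorithm~\ref{alg:pencil} on it.
\STATE Draw a uniform $b_j\in\F$ and a uniform row $\mu_j(X)$ of $n+1$ polynomials of degree less than $s$.
\STATE Using the same $r_j$, also send the coefficients of
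\[
C_j(X)=r_j\bigl(b_j\,(1,x_j)+(X-z_j)\mu_j(X)\bigr).
\]
\STATE \textbf{Server:} Receive $M(X)$ and $C(X)=\sum_jC_j(X)$.
\FOR{each fingerprint $z$ and count $c$ decoded by Algorithm~\ref{alg:pencil}}
\STATE Draw a uniform $\ell$ with $\ell^\top M(z)=0$, and write $\ell^\top C(z)=(\alpha,y)$.
\STATE If $\alpha\ne0$ and $y/\alpha$ is a word, release it with count $c$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:long}
Let $q\ge16m^2L/\sigma$ be a power of two. Algorithm~\ref{alg:long} is a public-coin threshold protocol for $t$ colluders with error $\sigma$. It runs in time polynomial in $m$, $L$ and $\log q$, and its size is at most
\[
d\left\lceil\frac{m-t}{\theta-1-t}\right\rceil L+4d(d+1)\log q.
\]
\end{theorem}

The decoder works because $\ell$ annihilates the messages of non-holders, while the masks of holders vanish at $z$. The degree $s$ is large enough for the masks to cover every other linear function of $C$.

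\section{Communication Lower Bound}\label{sec:lower}

Without secrecy, the first $m$ power sums of the words in a large prime field determine the whole histogram, using $O(m(L+\log m))$ bits. Hiding the rare words can cost much more.

\begin{theorem}\label{thm:lower}
Let $L'=L-\lceil\log m\rceil\ge1$ and $\sigma\le1/6$. Every threshold protocol for $t$ colluders with error $\sigma$, in the sense of Definition~\ref{def}, has size at least
\[
d\left\lfloor\frac{m-t}{\theta-1-t}\right\rfloor\bigl((1-6\sigma)L'-2\bigr).
\]
If the sum is replaced by a shuffler, every user must be able to send at least $\bigl(\lfloor\frac{m-t}{\theta-1-t}\rfloor-1\bigr)\bigl((1-6\sigma)L'-2\bigr)$ bits.
\end{theorem}

\begin{proof}[Proof sketch]
Give the honest users random words, each one holder short of being visible. Their sum hides all these words. If any one message is omitted, almost all the words can be recovered by trying replacements. Thus each user must contribute enough randomness to hide almost all the words. These contributions are independent, so their lengths add.
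\end{proof}

\begin{corollary}\label{cor:rate}
Fix $m,\theta,t$. Let $L\to\infty$ and $\sigma\to0$ with $\log(1/\sigma)=o(L)$. The least size of a public-coin threshold protocol, divided by $L$, is between
\[
d\left\lfloor\frac{m-t}{\theta-1-t}\right\rfloor-o(1)
\quad\text{and}\quad
d\left\lceil\frac{m-t}{\theta-1-t}\right\rceil+o(1).
\]
For $t=\theta-2$, this ratio tends to $(m-\theta+1)(m-\theta+2)$.
\end{corollary}

The corollary follows directly from Theorems~\ref{thm:long} and~\ref{thm:lower}. It also shows that Algorithm~\ref{alg:pencil} is asymptotically within a factor of two of optimal for $t=\theta-2$.

A protocol that satisfies only correctness and secrecy can be restricted to words of length $L_0=\min\{L,\lfloor\frac12\log(1/\sigma)\rfloor\}$. A union bound then gives soundness with error $\sqrt\sigma$. Theorem~\ref{thm:lower} applies to such a protocol with $(L_0,\sqrt\sigma)$ in place of $(L,\sigma)$.

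\section{Conclusion and Open Questions}\label{sec:conclusion}

One secure sum can apply the threshold in a sample-and-threshold algorithm, so the server need not be trusted with rare words. For long words, we have determined the length of that sum up to a rounding, among protocols that satisfy Definition~\ref{def}.

We leave three questions open: (a) whether the counts of frequent words can be hidden at similar cost; (b) whether the linear dependence on $L$ in Theorem~\ref{thm:lower} survives without soundness; and (c) whether a one-round differentially private protocol with polynomial communication can resist a constant fraction of colluders, with a threshold that is logarithmic in $m/\delta$ and independent of $L$.

\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:pencil}}

Two pencils are \emph{equivalent} if one is $PMQ$, where $M$ is the other and $P,Q$ are invertible constant matrices. Let $J_k=X[I_k\mid0]-[0\mid I_k]$, a $k\times(k+1)$ pencil. In a direct sum, $J_0$ contributes one zero column.

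We use Kronecker's theorem, which holds over every field~\cite{dieudonne,benson}. Every pencil is equivalent to a direct sum of blocks $J_k$, blocks $J_k^\top$, a block $XN_\infty-I$ with $N_\infty$ nilpotent, and a block $XI-N$. We also use the Schwartz--Zippel bound: a nonzero polynomial of degree $a$ vanishes at a uniform point over $\F_q$ with probability at most $a/q$.

Fix values $z_j$ and a set $U$ of $d+\kappa$ users, where $\kappa\ge1$. Their pencil is
\[
M_U(X)=\sum_{j\in U}(X-z_j)r_jv_j^\top=R(XI-D)V,
\]
where $R$ has columns $r_j$, $V$ has rows $v_j^\top$, and $D=\operatorname{diag}(z_j)$. Let $c(z)$ count the holders of $z$ in $U$, and define
\[
e(z)=\max\{c(z)-\kappa,0\},\qquad G(X)=\prod_z(X-z)^{e(z)},\qquad E=\deg G.
\]
Then $E\le d$, so $k=d-E$ is nonnegative. Let $\Orb_e$ be the set of pencils equivalent to $J_k\oplus\bigoplus_z(X-z)I_{e(z)}$. Put $\eta=6d^2/q$.

\begin{lemma}\label{lem:orbit}
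We have $M_U\in\Orb_e$ with probability at least $1-\eta$. Conditional on this event, $M_U$ is uniform on $\Orb_e$.
\end{lemma}

\begin{proof}
Replacing $(R,V)$ by $(PR,VQ)$ preserves its distribution. The law of $M_U$ is therefore constant on each equivalence class, which proves the second claim.

\emph{Step 1: a polynomial condition.}
If $e(z)>0$, then
\begin{equation}\label{eq:rank}
\operatorname{rank}M_U(z)\le d+\kappa-c(z)=d-e(z).
\end{equation}
Hence $G$ divides every $d\times d$ minor. Write $G\varphi$ and $G\psi$ for the minors that omit the first and last column, respectively. Both $\varphi$ and $\psi$ have degree at most $k$. Division by the fixed polynomial $G$ is linear, so their coefficients are polynomials of degree at most $2d$ in the entries of $(R,V)$.

Let $\Phi$ be the coefficient of $X^k$ in $\varphi$, multiplied by the $2k\times2k$ Sylvester determinant of $\varphi$ and $\psi$. For $k=0$, that determinant is $1$. Then $\deg\Phi\le2d+4dk\le6d^2$.

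\emph{Step 2: the condition identifies the class.}
Suppose $\Phi\ne0$. Then $G\varphi$ has degree $d$, so the coefficient of $X$ in $M_U$ has full row rank. This excludes the blocks $J_i^\top$ and $XN_\infty-I$. There is one more column than there are rows, so $M_U$ is equivalent to $J_{k'}\oplus(XI-N)$ for some $k'$ and $N$.

The block $J_{k'}$ has full row rank everywhere, and its maximal minors have greatest common divisor $1$. The maximal minors of $M_U$ therefore have greatest common divisor $\det(XI-N)$. Since $\varphi$ and $\psi$ are coprime, this polynomial is $G$, and $k'=k$. By~\eqref{eq:rank}, each eigenvalue $z$ of $N$ has geometric multiplicity at least $e(z)$, which is its algebraic multiplicity. Thus $N$ is diagonalizable and $M_U\in\Orb_e$.

\emph{Step 3: $\Phi$ is not the zero polynomial.}
Set aside $e(z)$ holders of each value $z$. Among the remaining $k+\kappa$ users, each value occurs at most $\kappa$ times. List them with equal values consecutive, and deal them cyclically into $\kappa$ piles. Pile $a$ has distinct values and a size $h_a$ satisfying
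\begin{equation}\label{eq:piles}
1\le h_a\le\lceil d/\kappa\rceil+1,\qquad \sum_a(h_a-1)=k.
\end{equation}
Number the piles so that those with $h_a\ge2$ come first. Let $g_a\in\F^U$ be the indicator of pile $a$. By the Vandermonde determinant, $g_a,Dg_a,\dots,D^{h_a-1}g_a$ form a basis of the vectors supported on that pile.

List the vectors $D^ig_a$ with $1\le i<h_a$ as $w_1,\dots,w_k$, ordered by $a$ and then by $i$. Choose $R=R_*$ to annihilate every $g_a$, and to map the $w_i$ and the $E$ unit vectors of the set-aside users to the standard basis of $\F^d$.

Put $w'_0=g_1$. If $1\le i<k$ and $w_i$ is the last listed vector of pile $a$, put $w'_i=w_i+g_{a+1}$. For all other $1\le i\le k$, put $w'_i=w_i$. Let the columns of $V$ be $w'_0$, then the $E$ unit vectors, then $w'_1,\dots,w'_k$.

Up to a permutation of columns, the pencil consists of a diagonal block with determinant $G$ and a block with columns $R_*(XI-D)w'_i$. For $0\le i<k$,
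\[
R_*(XI-D)w'_i\in-R_*w_{i+1}+\operatorname{span}_{\F[X]}(R_*w_1,\dots,R_*w_i).
\]
If $k\ge1$, omitting the last column therefore leaves a triangular block with diagonal $-1$, and $\psi=\pm1$. Also $R_*w'_i=R_*w_i$ for $i\ge1$, so $\varphi$ has degree $k$ and leading coefficient $\pm1$. The latter holds for $k=0$ as well. Thus $\Phi\ne0$ at this point, and Schwartz--Zippel completes the proof.
\end{proof}

\begin{lemma}\label{lem:late}
Fix any $U\subseteq[m]$ and its values. Suppose the other users choose a common value $z$, depending on anything except their own fresh coins. With probability at least $1-2\eta$, the full pencil lies in the class $\Orb_e$ of the resulting $m$ values.
\end{lemma}

\begin{proof}
There is a fixed equivalence class $\Orb$ that contains $M_U$ with probability at least $1-\eta$. For $|U|>d$, this is Lemma~\ref{lem:orbit}. For $|U|\le d$, both families $(r_j)$ and $(v_j)$ are linearly independent except with probability $2/(q-1)\le\eta$. In that case $M_U$ is equivalent to $XI-D$ padded with zeros.

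For fixed $z$, the law of the late users' pencil is invariant under changes of bases. Hence the conditional failure probability given $M_U$ has the same value $\gamma(z)$ at every point of $\Orb$. Lemma~\ref{lem:orbit}, applied to all $m$ users, gives $\Pr[M_U\in\Orb]\,\gamma(z)\le\eta$ for each $z$. Any rule for choosing $z$ therefore fails with probability at most
\[
\eta+\Pr[M_U\in\Orb]\max_z\gamma(z)\le2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
For $U=[m]$ we have $\kappa=\theta-1$. On $\Orb_e$, the decoder obtains $G$ and releases exactly $\Hist_\theta$. Lemma~\ref{lem:orbit} gives correctness, and Lemma~\ref{lem:late} gives soundness, since $2\eta\le\sigma$.

For $|U|=m-t'$ with $t'\le\theta-2$, we have $\kappa=\theta-1-t'\ge1$, and $e$ is determined by $\Hist_{\theta-t'}(x_U)$. Two inputs with the same histogram give laws that each contain the uniform law on $\Orb_e$ with weight at least $1-\eta$. Their distance is at most $\eta$.

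Decoding requires $d+1$ determinants of pencils, a polynomial greatest common divisor, and root finding in characteristic two. Each takes polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:long}}

The second matrix has $d(s+1)(n+1)$ coefficients. The size bound follows from $(n+1)\log q\le L+2\log q$, from $s\le d$, and from $s+1=\lceil(m-t)/(\theta-1-t)\rceil$. Two distinct words have equal fingerprints with probability at most $L/q$. A fixed input thus has a collision with probability at most $m^2L/(2q)$.

Fix $\rho$ and a set $U$ with $|U|\ge m-t$, and apply the preceding notation to the fingerprints. Then $\kappa\ge\theta-1-t$, so $s\ge\lceil d/\kappa\rceil$. Call $z$ \emph{heavy} if $e(z)>0$. Let $N_z$ be the left kernel of $M_U(z)$, and put $C_U=\sum_{j\in U}C_j$.

Suppose $M_U\in\Orb_e$ and $z$ is heavy. Then $\dim N_z=e(z)$. The annihilator of $\{r_j:j\in U,\ z_j\ne z\}$ is contained in $N_z$ and has dimension at least $e(z)$, so it equals $N_z$. Consequently,
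\begin{equation}\label{eq:open}
\ell^\top C_U(z)=\sum_{j\in U:\,z_j=z}(\ell^\top r_j)\,b_j\,(1,x_j)\qquad(\ell\in N_z).
\end{equation}
Moreover $R$ has rank $d$, so the map $\ell\mapsto(\ell^\top r_j)_{j:z_j=z}$ is injective on $N_z$.

The next lemma shows that the masks hide everything except~\eqref{eq:open}. Define
\[
\Psi:(\F[X]_{<s})^U\to(\F[X]_{\le s})^d,\qquad \Psi(u)=R(XI-D)u.
\]

\begin{lemma}\label{lem:mask}
With probability at least $1-2d^2/q$, the image of $\Psi$ has codimension at most $E$. If this holds and $M_U\in\Orb_e$, the image equals
\[
\mathcal W=\{f:\ell^\top f(z)=0\text{ for all heavy }z\text{ and all }\ell\in N_z\}.
\]
\end{lemma}

\begin{proof}
First take $R=R_*$ from Lemma~\ref{lem:orbit}. Write $f=R_*\tilde f$ with $\tilde f\in(\F[X]_{\le s})^U$. For a set-aside user $j$, the polynomial $\tilde f_j$ is a coordinate of $f$. Impose the $E$ linear conditions $\tilde f_j(z_j)=0$ for these users.

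By~\eqref{eq:piles}, each pile has at most $s+1$ values, all distinct. Choose a polynomial $\pi_a$ of degree at most $s$ with $\pi_a(z_j)=\tilde f_j(z_j)$ throughout pile $a$. Subtracting $\sum_a\pi_ag_a$ from $\tilde f$ leaves $f$ unchanged and makes every $\tilde f_j$ divisible by $X-z_j$. Thus $f$ is in the image of $\Psi$.

Some minor of $\Psi$ of order $d(s+1)-E$ is therefore a nonzero polynomial in the entries of $R$. Its degree is at most $d(s+1)\le2d^2$, which proves the first claim.

When $M_U\in\Orb_e$, the description of $N_z$ as an annihilator shows that the image lies in $\mathcal W$. There are at most $(d+\kappa)/\kappa\le s+1$ heavy values, so $f$ can be prescribed independently at all of them. Hence $\mathcal W$ has codimension exactly $E$, and the two spaces coincide.
\end{proof}

\paragraph{Correctness}
Take $U=[m]$, and suppose there is no collision and $M_U\in\Orb_e$. At the fingerprint of a frequent word $x$, equation~\eqref{eq:open} gives $\alpha(1,x)$. Unless $\ell=0$, the scalar $\alpha$ is uniform. So each of the at most $d$ frequent words fails to decode with probability at most $2/q$. The total error is at most $(m^2L/2+6d^2+2d)/q\le\sigma$.

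\paragraph{Secrecy}
Fix two inputs on $U$ with the same thresholded histogram, and a value of $\rho$ for which neither has a collision. They have the same function $e$ and the same word $x(z)$ at each heavy $z$.

For either input, let $\Gamma$ be the event that $M_U\in\Orb_e$ and the image of $\Psi$ has codimension at most $E$. It has probability at least $1-8d^2/q$ and is invariant under $(R,V)\mapsto(PR,VQ)$. Conditional on $\Gamma$, the pencil is thus uniform on $\Orb_e$.

Fix $(R,V)\in\Gamma$. The matrix $C_U$ is a linear image of the uniform variables $(b_j,\mu_j)$. We claim that the image is
\[
\mathcal C=\{C:\ell^\top C(z)\in\F\cdot(1,x(z))\text{ for all heavy }z\text{ and all }\ell\in N_z\},
\]
where $C$ ranges over $d\times(n+1)$ matrices of degree at most $s$. Equation~\eqref{eq:open} gives one inclusion. Conversely, let $C\in\mathcal C$. By the injectivity noted after~\eqref{eq:open}, we can choose the $b_j$ of the holders of each heavy $z$ to match $\ell^\top C(z)$ for every $\ell\in N_z$. Every column of the remainder lies in $\mathcal W$, so Lemma~\ref{lem:mask} supplies the masks.

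Hence $C_U$ is uniform on $\mathcal C$, which depends only on $M_U$ and the frequent words. The two inputs give the same law conditional on their events $\Gamma$. Their unconditional distance is at most $(m^2L+8d^2)/q\le\sigma$.

\paragraph{Soundness}
Now let the early users form an arbitrary set, and let the others choose $x$. Exclude collisions among early words and the failure event of Lemma~\ref{lem:late}. By~\eqref{eq:open}, a fingerprint carried by just one word can release only that word, and only if it has $\theta$ holders.

So a rare $x$ can be released only at a heavy fingerprint shared with an early word $y\ne x$. There the decoder obtains $\alpha_y(1,y)+\alpha_x(1,x)$, where $\alpha_y=\sum_{j:x_j=y}(\ell^\top r_j)b_j$. It can release $x$ only if $\alpha_y=0$.

For each fixed early word $y$, consider the execution with the same coins in which the late users carry the fingerprint of $y$. This determines $\alpha_y$ regardless of $x$, and involves no adaptive choice. Fix a holder $j$ of $y$. If the fingerprint is heavy, at most $d-1$ users have other fingerprints, and $r_j$ lies in the span of their vectors with probability at most $1/q$. Otherwise, on $\Orb_e$, we have $\ell^\top r_j=0$ with probability $1/q$. If $\ell^\top r_j\ne0$, then $\alpha_y$ is uniform because $b_j$ is. A union bound over $y$ gives total error at most $(m^2L/2+12d^2+3m)/q\le\sigma$. \qed

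\section{Proof of Theorem~\ref{thm:lower}}

All entropies and mutual informations below are conditional on $\rho$.

\paragraph{The input}
Fix any set $U$ of $m-t$ users. Put $\kappa=\theta-1-t$ and $B=\lfloor|U|/\kappa\rfloor$. Form $B$ disjoint groups of $\kappa$ users in $U$. Everyone in group $a$ holds the word $W_a$, made of a tag of $\lceil\log m\rceil$ bits that identifies $a$, followed by $L'$ independent uniform bits. Any leftover users hold a fixed word with an unused tag. Write $W=(W_1,\dots,W_B)$.

\paragraph{The sum over $U$ hides the words}
Every count is at most $\kappa$, so $\Hist_{\theta-t}(x_U)$ is always empty. By secrecy, the joint law of $W$ and $(\rho,S_U)$ is within distance $\sigma$ of the product of its marginals.

Let $f$ be its density with respect to that product. Since $W$ is uniform, $f\le2^{BL'}$. For $f\ge1$ we have $f\log f\le(f-1)(BL'+2)$, and for $f<1$ we have $f\log f\le0$. The expectation of $\max\{f-1,0\}$ under the product is at most $\sigma$. Thus
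\begin{equation}\label{eq:hidden}
I(W;S_U)\le\sigma(BL'+2).
\end{equation}

\paragraph{Omitting a user exposes the words}
Fix $i\in U$ and put $T=U\setminus\{i\}$. There are $t+1$ users outside $T$. Given $(\rho,S_T)$, let $\Lambda$ be the set of words $x$ that would be released with probability at least $1/2$ if all these users encoded $x$ with fresh coins.

Suppose group $a$ does not contain $i$. Choosing $x=W_a$ gives that word exactly $\kappa+t+1=\theta$ holders. Correctness and Markov's inequality give $\Pr[W_a\notin\Lambda]\le2\sigma$.

Every other word with tag $a$ would have only $t+1<\theta$ holders. For each fixed $W$, apply soundness to the rule that picks such a word from $\Lambda$ whenever one exists. It follows that one exists with probability at most $2\sigma$.

So $(\rho,S_T)$ determines $W_a$ with probability at least $1-4\sigma$. By Fano's inequality,
\begin{equation}\label{eq:exposed}
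I(W_a;S_T)\ge(1-4\sigma)L'-1.
\end{equation}

\paragraph{Each user must supply the difference}
Let $B_i$ count the groups that do not contain $i$. Given $x_i$ and $\rho$, the message $Y_i$ is independent of $(W,S_T)$. Since $S_U=S_T+Y_i$,
\[
H(S_U\mid x_i)\ge H(S_U\mid x_i,Y_i)=H(S_T\mid x_i).
\]
The word $x_i$ is a function of $W$, so
\begin{align*}
I(Y_i;S_U\mid W)
&=H(S_U\mid W)-H(S_T\mid W)\\
&=H(S_U\mid x_i)-H(S_T\mid x_i)+I(W;S_T\mid x_i)-I(W;S_U\mid x_i)\\
&\ge I(W;S_T\mid x_i)-I(W;S_U).
\end{align*}
The words of the $B_i$ groups are independent of each other and of $x_i$. By~\eqref{eq:exposed}, the first term is at least $B_i((1-4\sigma)L'-1)$. If $B_i\ge1$, then $B\le2B_i$, and~\eqref{eq:hidden} gives
\begin{equation}\label{eq:each}
I(Y_i;S_U\mid W)\ge B_i\bigl((1-6\sigma)L'-2\bigr).
\end{equation}
For $B_i=0$ this inequality is trivial.

\paragraph{The contributions add}
Each group omits $|U|-\kappa=d$ users of $U$, so $\sum_iB_i=dB$. The messages are independent given $(W,\rho)$. Therefore
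\[
\log|\mathbb G|\ge I\bigl((Y_i)_{i\in U};S_U\mid W\bigr)\ge\sum_{i\in U}I(Y_i;S_U\mid W)\ge dB\bigl((1-6\sigma)L'-2\bigr).
\]

For a shuffler, let $Y_i$ be user $i$'s multiset of messages, and let addition be multiset union. This operation is cancellative, so the proof of~\eqref{eq:each} is unchanged. The second claim follows from $H(Y_i)\ge I(Y_i;S_U\mid W)$ and $B_i\ge B-1$, since $U$ may contain any chosen user. \qed

\section{Proofs of Corollary~\ref{cor:dp} and Proposition~\ref{prop:utility}}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Words and fillers fit in $L+\lceil\log m\rceil+1$ bits, which gives the size bound for the least admissible $q$. Fix $U$ with $|U|=m-t'$, where $t'\le t$, and put $\tau=\theta-t'$. Then $\tau\ge2$ and $2^{-\tau}\le\delta/2$. By Lemma~\ref{lem:orbit}, $S_U$ can be simulated within distance $\eta\le\delta/16$ from the histogram of sampled words, thresholded at $\tau$.

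For completeness, we include the standard analysis of that histogram~\cite{lqs,cb}. Let $P_c$ be the law of a $\mathrm{Binomial}(c,p)$ variable with all values below $\tau$ merged. An additional holder is unsampled with probability $1-p$, so for every event $\mathcal E$,
\[
P_c(\mathcal E)\le\frac{P_{c+1}(\mathcal E)}{1-p}.
\]
In the other direction, the merged outcome is no more likely under $P_{c+1}$ than under $P_c$. For $\tau\le v\le6p(c+1)$,
\[
\frac{P_{c+1}(v)}{P_c(v)}=\frac{(1-p)(c+1)}{c+1-v}\le\frac{1-p}{1-6p}.
\]
By the Chernoff bound, a binomial variable is at least $u$ with probability at most $2^{-u}$ whenever $u$ is at least six times its mean. The remaining values thus have probability at most $2^{-\tau}$, and
\[
P_{c+1}(\mathcal E)\le\frac{1-p}{1-6p}P_c(\mathcal E)+2^{-\tau}.
\]

Sampled counts of different words are independent. Changing one user's word removes a holder from one word and adds a holder to another. Applying the last inequality and then the first shows that the histogram is $(\varepsilon,\delta/2)$-differentially private, because $1/(1-6p)=e^\varepsilon$. The simulation adds at most $(1+e^\varepsilon)\eta\le\delta/2$.
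\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:utility}]
Since $p\ge\varepsilon/12$, the sampled count has mean $cp\ge2\theta$. It falls below $\theta$ with probability at most $e^{-cp/8}\le e^{-\varepsilon c/96}$. By Theorem~\ref{thm:pencil}, the server releases exactly the words with sampled count at least $\theta$, except with probability $\sigma\le\delta$. Both claims follow.
\end{proof}

\end{document}
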